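\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\PATHS}{\mathrm{PATHS}}
\newcommand{\FLOW}{\mathrm{FLOW}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{The monotone depth of minimum-cost\\ small integral flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lingas and Persson find a minimum-cost flow of value $k$ in randomized
parallel time $O(k\log(kn)+\log^2(kn))$ by letting monomials cancel in
characteristic two. We determine how fast the decision version can be
solved without cancellation, that is, by monotone circuits of fan-in two
and unlimited size. Consider networks with $n$ vertices and polynomially
bounded positive integral costs. Deciding whether there is a flow of value
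$k$ within a given budget has worst-case monotone depth $\Theta(\log^2 n)$
for $k\le 2$, and $\Theta(k\log^3 n)$ for $3\le k\le n^{\varepsilon}$, where
$\varepsilon>0$ is a small absolute constant. The lower bound for $k\ge 3$
holds for unit capacities and unit costs, even if the gates are arbitrary
nondecreasing real functions. The upper bounds are attained in size
$n^{O(k)}$. In particular, minimum-cost flow of value $\Theta(\log n)$,
which is in $RNC^2$, has monotone depth $\Theta(\log^4 n)$.
\end{abstract}

\section{Introduction}

In the minimum-cost flow problem, $k$ units are to be sent from a source to
a sink of a capacitated network as cheaply as possible \cite{AMO93}. Its
parallel complexity depends on the size of the numbers. With capacities in
binary, feasibility is already $P$-complete \cite{GSS82}. With polynomially
bounded capacities and costs, the problem is in RNC by reduction to
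matching \cite{KUW86,MVV87}.

For a small value $k$, one can perform $k$ shortest path computations in
succession, each in $O(\log^2 n)$ time. Lingas and Persson \cite{LP12}
turned this product into a sum. Their central result is a randomized test,
running in $O(k\log n+\log^2 n)$ time, for the existence of $k$
vertex-disjoint paths of total length at most $l$ between two sets of $k$
terminals. It gives an $RNC^2$ algorithm for flows of logarithmic value.

The test is a dynamic program over walks, and it never checks that the
walks are disjoint. Intersecting walks simply cancel in pairs. One may ask
whether the cancellation can be removed. This would give a dynamic program
that uses only order-preserving operations, such as $\wedge$, $\vee$,
$\min$, $\max$ and $+$. Such a program is a monotone circuit, and its
parallel time is the depth of the circuit.

Two special cases suggest a positive answer. For $k=1$, repeated squaring
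is monotone and has depth $O(\log^2 n)$. If the length bound is dropped,
then by Menger's theorem the test is a conjunction of at most $n^{k-1}$
reachability tests, one for each set of $k-1$ deleted vertices. This is a
monotone circuit of depth $O(k\log n+\log^2 n)$, which is exactly the time
bound of \cite{LP12}.

In this paper, we show that the answer is negative, and we find the correct
bound. For the worst choice of $l$, the monotone depth of the test is
\[
\Theta(\log^2 n)\ \text{ for } k\le 2,\qquad\quad
\Theta(k\log^3 n)\ \text{ for } 3\le k\le n^{\varepsilon},
\]
where $\varepsilon>0$ is an absolute constant. The same bounds hold for the
decision version of minimum-cost flow with polynomially bounded positive
integral costs. The lower bound for $k\ge3$ allows any number of gates, each
computing any nondecreasing function of two real numbers.

Thus depth $O(\log^2 n)$ is achievable without cancellation for value two,
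but not for value three. From there on, monotone circuits are slower by a
factor of $\log n$ than even the successive shortest path method. Their size
is not the obstacle, since it can be kept polynomial for every fixed $k$.

The three logarithms have a simple origin. A dual solution arranges the
vertices by height. If $k$ paths are too cheap, then there is a height at
which they pay too little. One binary search looks for this height. At each
of its steps, a second binary search finds where each path crosses the
current height. Each step of the second search names a vertex, which takes
$\log n$ bits. For two paths the inner search can be replaced by a
subtraction. We prove that for three or more paths there is no shortcut.

\par\vskip 3pt\noindent
{\bf Related work.}
The best earlier depth bounds that we know for this problem come from its
special cases. Karchmer and Wigderson \cite{KW90} proved $\Omega(\log^2 n)$
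for connectivity, and Johannsen \cite{J98} extended this to the monotone
real circuits of Pudl\'ak \cite{P97}. The bound of Raz and Wigderson for
bipartite matching \cite{RW92} gives $\Omega(k)$. Bipartite matching is now
known to need monotone circuits of size $2^{n^{\Omega(1)}}$ \cite{CGRSS25},
although it is in NC \cite{CGGRT26}. Functions of larger polylogarithmic
monotone depth have been constructed in order to separate complexity classes
\cite{CO23,RM99}. Our contribution is a tight bound for a standard
optimization problem.

Our lower bound follows the simulation method of Raz and McKenzie
\cite{RM99}, with real gates handled as in \cite{BEGJ00,J98}. The use of a
random consistent set that meets most dense sets comes from Chattopadhyay,
Kouck\'y, Loff and Mukhopadhyay \cite{CKLM19}. The theorems of these papers
concern independent gadgets. Our paths compete for the same vertices, so we
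prove the simulation from scratch. Our query lower bound resembles the
$\Omega(\log^2 n)$ bound for planar Tarski fixed points \cite{EPRY20}, which
also forces two nested binary searches. In our game an answer reveals an
exact position rather than a direction, and the adversary is different.

\par\vskip 3pt\noindent
{\bf Organization.}
Section 2 fixes the model. Section 3 proves a query lower bound for a game
on sorted lists, and Section 4 turns it into the depth lower bound for
disjoint paths. Section 5 gives circuits that meet this bound. Section 6
transfers both results to flows.

\section{Terminology}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. The {\em density}
of a subset of a finite product set is the fraction of the product that it
occupies. To {\em fix} a coordinate to a value is to keep only the elements
having that value. Afterwards, density is measured in the product of the
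remaining coordinates.

All circuits are nonuniform and have fan-in at most two. A {\em monotone
Boolean circuit} has gates $\wedge$ and $\vee$. A {\em monotone real circuit}
may use real constants and any real functions that are nondecreasing in each
argument. A {\em formula} is a circuit shaped as a tree, and its {\em size}
is the number of leaves labelled by variables. A circuit of depth $d$
unfolds into a formula of size at most $2^d$.

Let $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$ be disjoint subsets of
$[n]$, and let $l\le n$. The monotone Boolean function $\PATHS_{n,k,l}$
takes the adjacency matrix of a directed graph on $[n]$. It equals $1$ iff
the graph has $k$ vertex-disjoint paths from $X$ to $Y$ with at most $l$
edges in total. This is the problem of \cite[Theorem 1]{LP12}. An undirected
graph is given by a symmetric matrix.

\section{A number missing from $k$ sorted lists}

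Let $r_1,\dots,r_k$ be positive integers and let $M=1+\sum_j r_j$. Any $k$
increasing lists of lengths $r_1,\dots,r_k$ miss some number in $[M]$. The
{\em list game} models the search for such a number.

A {\em query} is a pair $(j,i)$ with $j\in[k]$ and $0\le i\le r_j$. An
adversary answers it with two integers
\[
0\le a_j(i)<a_j(i+1)\le M+1 .
\]
Here $a_j(0)=0$ and $a_j(r_j+1)=M+1$, and a value that has been disclosed
may not be changed. The answer {\em skips} the integers strictly between
$a_j(i)$ and $a_j(i+1)$. The adversary {\em survives} $Q$ queries if he can
answer any adaptive sequence of at most $Q$ distinct queries so that no
integer is skipped by $k$ answers. There are $S=M-1+k\le 2M$ queries, and he
cannot survive all of them.

We build the adversary from an auxiliary game on words. Fix $T\ge 1$, put
$B=3\cdot128^{3T}$, and let $H$ be a multiple of $B$. The adversary keeps a
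word $w\in\{1,2,3\}^H$, initially $123123\cdots123$. For a letter $c$ and
$0\le t\le H$, let
\[
F_c(t)=2t+|\{t'\le t: w_{t'}=c\}| .
\]
The increments of $F_c$ are $2$ or $3$, and $F_c(H)=7H/3$. A {\em probe} is
a pair $(c,i)$ with $i\in[7H/3]$. It {\em lands} at the position $t$ for
which $F_c(t-1)<i\le F_c(t)$. On receiving a probe, the adversary may first
permute the letters of $w$. He then {\em marks} the landing position $t$ with
the label $c$. From then on, he may not change $F_c(t-1)$ or $F_c(t)$.

The following lemma says that many probes are needed to bring two different
labels together. It is the one place where we need three lists rather than
two.

\begin{lemma}\label{lem:word}
The adversary has a strategy with the following property. Suppose that after
at most $q$ probes two different labels occur on the positions $t,t+1$. Then
$t$ or $t+1$ lies in an interval of at most $(2q+1)B$ positions that contains
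$1$ or $H$, or in which more than $T$ probes have landed.
\end{lemma}

\begin{proof}
The adversary partitions $[H]$ into intervals called {\em districts},
initially of length $B$. When a probe arrives, he merges the district in
which it currently lands with the neighbouring districts. He permutes letters
only inside the merged district, so the probe still lands there. By
induction, a district that has received $p$ probes has length at most
$(2p+1)B$. A district is {\em live} if $p\le T$ and it contains neither $1$
nor $H$.

The marked positions cut a district into at most $p+1$ {\em gaps}, which may
be empty. A gap is {\em periodic} if it is a factor of $123123\cdots$. Put
$s_\lambda=128^{3T+1-\lambda}$. In each live district, some number $\rho$ of
the gaps, including the first and the last, are designated as {\em
reservoirs}, so that:
\begin{enumerate}
\item[(a)] each reservoir contains at least $s_{p+\rho}$ copies of each
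letter;
\item[(b)] each marked position has just one label;
\item[(c)] each gap that is not a reservoir is periodic, and the two marks
bounding it have the same label.
\end{enumerate}
This holds initially, since $s_1=B/3$. It also implies the lemma. Reservoirs
are nonempty, so both neighbours of a marked position of a live district lie
in that district and carry no other label. Hence the marks in the statement
lie in districts that are not live.

It remains to answer a probe $(c,i)$. If the merged district will not be
live after the probe, the adversary permutes nothing. Otherwise it is the
union of three live districts and has received $p<T$ earlier probes. The
reservoirs at the two seams fuse. Neither $p$ nor $\rho$ is smaller than in
any of the three parts, so (a)--(c) still hold. The adversary proceeds in
three steps.

\smallskip\noindent{\em Preparation.}
Among the designations satisfying (a)--(c), choose one with the largest
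$\rho$. Put $s=s_{p+\rho}\ge128^{T+2}$ and $d=s/32$. The $\nu$-th longest gap
that is not a reservoir has length less than $3s_{p+\rho+\nu}$, for otherwise
the $\nu$ longest such gaps could be made reservoirs. Therefore the number of
positions of the district outside the reservoirs is at most
\begin{equation}\label{eq:short}
p+3s/127\le d .
\end{equation}
Let $\Pi=(123)^{8d}$. Permute each reservoir into the form $\Pi J\Pi$. By (a),
its middle part $J$ has at least $16d$ copies of each letter.

Let $t$ be the position where the probe now lands. Before the permutation it
landed in the middle one of the three districts, and the outer two have
length at least $3s$. So $i$ differs by at least $6s$ from the values of $F_c$
at the two ends of the merged district. Hence $t$ is at distance at least
$2s$ from both ends.

\smallskip\noindent{\em Evasion.}
Call $t$ {\em clear} if every mark within distance $d$ of $t$ has the label
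$c$. Suppose instead that such a mark has a label $c'\ne c$. Let $K$ be the
maximal interval of non-reservoir positions containing this mark, and let $u$
be its first position. By (\ref{eq:short}) we have $|K|\le d$, so
$u-d\le t\le u+2d$. By (c), all marks in $K$ have the label $c'$.

Let $c''$ be the third letter. Exchange $16d$ letters $c''$ in the middle part
of the reservoir preceding $K$ with $16d$ letters $c$ in the middle part of
the reservoir following $K$. This is allowed, because $F_{c'}$ is unchanged
and the only marks between the two middle parts are those in $K$.

The exchange raises $F_c$ by $16d$ throughout the factor $\Pi K\Pi$. Let $t'$
be the position where the index $i-16d$ landed before the exchange. The
increments of $F_c$ are $2$ or $3$, so
\[
5d\le (16d-3)/3\le t-t'\le(16d+3)/2\le 9d .
\]
Thus $u-10d\le t'\le u-3d$. This position lies inside the copy of $\Pi$
preceding $K$. So the probe now lands at $t'$, and $t'$ is clear.

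\smallskip\noindent{\em Marking.}
We may now assume that $t$ is clear and at distance more than $d$ from the
ends of the district. Each reservoir still begins and ends with $\Pi$. Mark
$t$ with $c$. If $t$ was already marked, its label was $c$. If $t$ lies in a
gap that is not a reservoir, then both bounding marks have the label $c$ by
(\ref{eq:short}), and both new gaps satisfy (c).

If $t$ lies in a reservoir, it splits it into two gaps. Designate as a
reservoir each of the two that has length at least $d$. At least one of them
does. A shorter one is a prefix or a suffix of $\Pi$. Its other end is a mark
within distance $d$ of $t$, so it satisfies (c).

In all cases $\rho$ has not decreased, and $p$ has grown by one. Every
reservoir contains a periodic factor of length $d$, and hence at least
$d/4=s/128$ copies of each letter. This gives (a).
\qed\end{proof}

We now combine many word games with an adversary for binary search.

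\begin{theorem}\label{theo:lists}
For all $\kappa,T\ge1$, there is a list game with $k=3\kappa$ lists and
$2^T\le M\le420\kappa^2T^22^{22T}$ in which the adversary survives
$Q=\lfloor\kappa T^2/3\rfloor$ queries.
\end{theorem}

\begin{proof}
Put $R=(6Q+2)B$, $H=5\cdot2^TR$ and $M=7\kappa H$. The bounds on $M$ follow
from $6Q+2\le4\kappa T^2$. Let $r_1=7H/3-1$, and let $r_j=7H/3$ for $j>1$.
Split $[M]$ into $H$ consecutive {\em cells} of $7\kappa$ integers.

Group the lists into $\kappa$ triples. For each triple, the adversary plays
a separate word game according to Lemma \ref{lem:word}, with the three lists
as letters. Thus each list $j$ has a function $F_j$, and at all times
$\sum_jF_j(t)=7\kappa t$. The number of entries of list $j$ in the first $t$
cells will be
\[
N_j(t)=F_j(t)-e_j(t),
\]
where the bits $e_j(t)\in\{0,1\}$ account for the one missing entry. Each
query will cause at most three probes.

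\smallskip\noindent{\em Choosing the bits.}
The bits are chosen gradually. The adversary maintains integers
$\alpha<\omega$ such that:
\begin{itemize}
\item for $t\le\alpha$, all $k$ bits $e_j(t)$ are chosen and are $0$;
\item for $t\ge\omega$, all $k$ bits are chosen and exactly one of them is $1$;
\item for $\alpha<t<\omega$, some bit is unchosen, and if $e_j(t)$ is chosen
then it is $0$ and $t$ or $t+1$ is marked with the label $j$.
\end{itemize}
Initially $\alpha=R$, $\omega=H-R$, and $e_1(t)=1$ for $t\ge\omega$.

Whenever a position $t'$ is marked with $j$, he chooses $e_j(t'-1)$ and then
$e_j(t')$, unless they are already chosen. A bit $e_j(t)$ is set to $0$ if it
is not the last unchosen bit at $t$. If it is the last one, we speak of a
{\em cut} at $t$. In that case he sets $\omega=t-2R$ if
$t-\alpha\ge\omega-t$, and $\alpha=t+2R$ otherwise. He then chooses all
remaining bits at the positions that have left the interval
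$(\alpha,\omega)$, as the invariant requires. This is possible because each
such position has an unchosen bit and no bit equal to $1$.

A cut at most halves $\omega-\alpha+4R$. Hence $\omega-\alpha\ge R$ during
the first $T$ cuts. These cuts are more than $2R$ apart and lie in $(R,H-R)$.
At a cut at $t$, all three labels occur on $t,t+1$ in each of the $\kappa$
words. By Lemma \ref{lem:word} with $q=3Q$, more than $\kappa T$ probes have
then landed within distance $R$ of $t$. So $T$ cuts would need more than
$\kappa T^2\ge3Q$ probes. Consequently there are fewer than $T$ cuts, and
$\omega-\alpha\ge2$ at all times.

\smallskip\noindent{\em Answering a query $(j,i)$.}
The adversary makes those of the probes $(j,i)$, $(j,i+1)$, $(j,i+2)$ whose
index lies in $[7H/3]$. However the unchosen bits are completed, $N_j$ rises
from $0$ to $r_j$ with increments between $1$ and $4$. For
$i'\in\{i,i+1\}\cap[r_j]$, let $t$ satisfy $N_j(t-1)<i'\le N_j(t)$. Then
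$F_j(t-1)\le i'\le F_j(t)$, so the probe with index $i'$ or $i'+1$ has marked
$t$. Therefore $N_j(t-1)$ and $N_j(t)$ are final.

Unless he has done so before, the adversary now {\em fills} cell $t$ for list
$j$. He picks $N_j(t)-N_j(t-1)$ integers of the cell, preferring those not yet
picked for other lists. In increasing order, they become the entries of list
$j$ with indices $N_j(t-1)+1,\dots,N_j(t)$. This determines the answer. The
entries defined in each list increase with their indices.

\smallskip\noindent{\em Survival.}
Suppose that an integer $\theta$ of cell $t$ is skipped by $k$ answers.
Answers for the same list skip disjoint sets, so there is one such answer for
each list. As $N_j$ is strictly increasing, consecutive entries lie in the
same cell or in adjacent cells. Also, the first entry lies in cell $1$ and the
last in cell $H$. Hence cell $t$ has been filled for every list, and $\theta$
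was never picked. By the preference rule, the picked sets are disjoint. Thus
\[
7\kappa>\sum_j\bigl(N_j(t)-N_j(t-1)\bigr)
=7\kappa-\sum_je_j(t)+\sum_je_j(t-1).
\]
All these bits are chosen. So $t-1\le\alpha$ and $t\ge\omega$, which
contradicts $\omega-\alpha\ge2$.
\qed\end{proof}

\section{Vertex-disjoint paths of bounded length: the lower bound}

Fix a list game in which the adversary survives $Q$ queries. Recall that
$k\le M$ and $Q<S\le2M$. We assume that $M$ exceeds a sufficiently large
absolute constant, and we put
\[
\begin{array}{llll}
W=M^4,\quad & U=MW,\quad & b=2M^2,\quad & L=M^{16},\\[2pt]
Z=bUL=2M^{23},\quad & m=M^{200},\quad & \tau=1/(16M^2). &
\end{array}
\]
We first work with undirected multigraphs on the disjoint union of $[m]$, $X$
and $Y$. There is one Boolean variable for each pair of vertices and each cost
in $\{0,1,W\}$. It tells whether the pair is joined by an edge of that cost.

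Informally, each path has to climb $M$ levels of height $W$, and at most
$k-1$ paths can climb a level for free. The entries of list $j$ are the levels
for which path $j$ pays.

\par\vskip 3pt\noindent
{\bf Yes-instances.}
With each query $(j,i)$ we associate a {\em segment}, which is a row of $Z$
slots. It consists of $b$ consecutive {\em pieces}, and each piece consists of
$U$ consecutive {\em zones} of $L$ slots. A yes-instance is an injective map
$f$ from all the slots to $[m]$. Its graph $G_f$ consists of $k$ paths. The
$j$-th path starts at $x_j$, runs through the vertices in the segments
$(j,0),\dots,(j,r_j)$ in order, and ends at $y_j$. An edge between two
segments costs $W$. An edge between two pieces of a segment costs $1$. All
other edges cost $0$.

\par\vskip 3pt\noindent
{\bf No-instances.}
A no-instance is a pair $g=(h,z)$, where $h:[m]\to\{0,\dots,U\}$ is arbitrary
and $z:[U]\times[k-1]\to[m]$ is injective. We regard $g$ as a point of a
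product set, with coordinates $h(v)$ and $z(\mu,\nu)$. Each vertex $v$ gets a
real interval $I(v)$. It is $\{0\}$ on $X$ and $\{U\}$ on $Y$. It is
$[\mu-1,\mu]$ if $v=z(\mu,\nu)$, and $\{h(v)\}$ otherwise. The graph $G_g$ has
the edge of cost $c$ between $u$ and $v$ iff the distance between $I(u)$ and
$I(v)$ is at most $c$.

\par\vskip 3pt
A formula $\Phi$ {\em separates} a set of yes-instances from a set of
no-instances if $\Phi(G_f)>\Phi(G_g)$ for all $f$ in the first set and all $g$
in the second.

\begin{lemma}\label{lem:proj}
Let $n\ge M^{430}$ and $l=M^{30}-1$. A monotone real formula computing
$\PATHS_{n,k,l}$ on undirected graphs yields one of no greater size that
separates all yes-instances from all no-instances.
\end{lemma}

\begin{proof}
The paths of $G_f$ cost at most $(M-1)W+Sb\le U-1$ in total. Along a path from
$X$ to $Y$ in $G_g$, the edge costs and the interval lengths add up to at
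least $U$. All intervals together have length $(k-1)U$. So any $k$
vertex-disjoint paths from $X$ to $Y$ in $G_g$ cost at least $U$.

Replace each potential edge of cost $c$ by its own path of length
$cM^{25}+2$, all of whose edges are given the variable of that edge. This uses
at most $M^{430}$ vertices. Set the remaining variables to $0$. The graph
$G_f$ has $SZ+k<M^{25}/2$ edges, so its paths get total length less than
$UM^{25}=M^{30}$. In $G_g$, any $k$ disjoint paths get total length at least
$M^{30}$.
\qed\end{proof}

The next two lemmas are standard. We include their short proofs.

\begin{lemma}\label{lem:halve}
Suppose that a monotone real formula $\Phi$ of size $s\ge2$ separates two
nonempty finite sets. Then some monotone real formula of size at most $2s/3$
separates two subsets, each containing at least half of the respective set.
\end{lemma}

\begin{proof}
Take a subformula $\Psi$ of size between $s/3$ and $2s/3$. Let $\gamma_1$ and
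$\gamma_0$ be medians of $\Psi$ on the yes-instances and on the no-instances.
If $\gamma_1>\gamma_0$, keep the yes-instances with $\Psi\ge\gamma_1$ and the
no-instances with $\Psi\le\gamma_0$. They are separated by $\Psi$.

Otherwise keep the yes-instances with $\Psi\le\gamma_1$ and the no-instances
with $\Psi\ge\gamma_0$, and replace $\Psi$ in $\Phi$ by the constant
$\gamma_1$. This does not decrease $\Phi$ on the former, nor increase it on
the latter.
\qed\end{proof}

Let $E\subseteq\Omega_1\times\dots\times\Omega_r$ and $0<\eta<1$. A pair
$(i,v)$ with $v\in\Omega_i$ is {\em $\eta$-rare} if fewer than
$(1-\eta)|E|/|\Omega_i|$ elements of $E$ have the value $v$ in coordinate $i$.
If the pair is not rare, then fixing coordinate $i$ to $v$ multiplies the
density by at least $1-\eta$.

\begin{lemma}\label{lem:rare}
If $E$ has density $\delta>0$, then the sum of $1/|\Omega_i|$ over all
$\eta$-rare pairs $(i,v)$ is at most $2\ln(1/\delta)/\eta^2$.
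\end{lemma}

\begin{proof}
Let $p_{iv}$ be the fraction of $E$ with the value $v$ in coordinate $i$, and
let $\varphi(u)=u\ln u-u+1$. By subadditivity of entropy,
\[
\ln(1/\delta)\ge\sum_{i,v}p_{iv}\ln(p_{iv}|\Omega_i|)
=\sum_{i,v}\varphi(p_{iv}|\Omega_i|)/|\Omega_i| .
\]
Now use that $\varphi\ge0$, and that $\varphi(u)\ge(1-u)^2/2$ for $u\le1$.
\qed\end{proof}

An answer to the query $(j,i)$ prescribes two heights for its segment,
\[
\mu_0=Wa_j(i)\qquad\text{and}\qquad \mu_1=W(a_j(i+1)-1).
\]
We have $0\le\mu_0\le\mu_1\le U$. An integer $\mu$ lies in $(\mu_0,\mu_1]$ iff
the answer skips $\lceil\mu/W\rceil$. A {\em filling} of the segment is an
element of $[m]^Z$. It {\em fits} a no-instance $g$ if the edges inside the
segment, with their costs, belong to $G_g$, the interval of its first vertex
contains $\mu_0$, and the interval of its last vertex contains $\mu_1$.

The main step is to show that an answer can be enforced at little loss of
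density. To climb for free, a segment must visit the vertices $z(\mu,\nu)$.
A dense set of fillings may avoid a few of them, and the edges of cost $1$ pay
for those few.

\begin{lemma}\label{lem:answer}
Let $\cB$ be a set of no-instances of density at least $2^{-M^2}$ in which at
most $M^{58}$ coordinates $h(v)$ are fixed. For each integer
$\mu\in(\mu_0,\mu_1]$, let one unfixed coordinate $z(\mu,\nu_\mu)$ be given.
Let $\cL_1,\dots,\cL_r$ be sets of fillings, each of density at least $\tau$.

Then there is a set $\cB'\subseteq\cB$, in which the given coordinates and at
most $M^{56}$ further coordinates $h(v)$ are fixed, such that:
\begin{itemize}
\item the density of $\cB'$ is at least $1/8$ of the density of $\cB$;
\item at least half of the sets $\cL_1,\dots,\cL_r$ contain a filling that
fits every $g\in\cB'$.
\end{itemize}
\end{lemma}

\begin{proof}
We make two independent random choices. First, we pick a uniform element of
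$\cB$ and let $z_\mu$ be its value of $z(\mu,\nu_\mu)$, for each
$\mu\in(\mu_0,\mu_1]$. Second, for every slot of the segment and every height
in $\{0,\dots,U\}$, we draw $M^{27}$ independent uniform {\em samples} from
$[m]$. There are at most $M^{56}$ samples in all.

\smallskip\noindent{\em The set $\cB'$.}
Fix the given coordinates to the values $z_\mu$. The probability of a tuple
$(z_\mu)$ is its uniform probability multiplied by the ratio of the new
density to the old one. So the density falls below a quarter of the old one
with probability at most $1/4$. Also, no tuple has more than $2^{M^2}$ times
its uniform probability.

Suppose that the density has not fallen that far, and process the samples one
by one. For a sample $v$ drawn for height $\mu$, fix $h(v)$ to $\mu$, and
discard the instances in which $v$ is in the image of $z$. In all remaining
instances $I(v)=\{\mu\}$. Put $\eta=M^{-57}$. Call $v$ {\em bad} if, for the
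current set, one of the following holds:
\begin{itemize}
\item the coordinate $h(v)$ is already fixed;
\item the value $\mu$ is $\eta$-rare for the coordinate $h(v)$;
\item $v$ is in the image of $z$ in more than an $\eta/(U+1)$ fraction of the
set.
\end{itemize}
A sample that is not bad multiplies the density by at least $1-2\eta$. So,
until a bad sample occurs, the samples lose a factor of at most $2$ in total,
and the density stays at least $2^{-M^2-3}$.

The three conditions hold for at most $2M^{58}$, $2(U+1)M^2/\eta^2$ and
$kU(U+1)/\eta$ vertices, respectively. The second bound is Lemma
\ref{lem:rare}. So at most $M^{122}$ vertices are bad at any step, and a bad
sample occurs with probability at most $M^{178}/m<1/4$. If none occurs, let
$\cB'$ be the final set.

\smallskip\noindent{\em Placing the vertices $z_\mu$.}
Consider one of the given sets $\cL$. We look for a suitable filling by fixing
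its slots one by one. Start in the first piece, and take the integers
$\mu\in(\mu_0,\mu_1]$ in increasing order. If zone $\mu$ of the current piece
has a slot for which $z_\mu$ is not $1/(2U)$-rare in the current set, fix the
first such slot to $z_\mu$. Otherwise record a {\em miss} for $\mu$, and
continue with $\mu+1$ in the next piece. Give up at the $b$-th miss.

The density stays at least $\tau/2$. A vertex that would cause a miss belongs
to $L$ rare pairs. By Lemma \ref{lem:rare}, the fraction of such vertices is
at most
\[
8U^2\ln(2/\tau)/L\le 1/(2U).
\]
If the $z_\mu$ were independent and uniform, we would therefore give up with
probability at most $\binom Ub(2U)^{-b}\le2^{-2M^2}$. Under their actual
distribution, the probability is at most $2^{-M^2}$.

\smallskip\noindent{\em Filling the other slots.}
Suppose that we have not given up. Define a running height along the segment.
It starts at $\mu_0$. It rises by one at each slot holding some $z_\mu$, and
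at each edge between pieces that was crossed because of a miss. The rises
occur in the order of $\mu$. So the rise belonging to $\mu$ goes from $\mu-1$
to $\mu$, and the final height is $\mu_1$.

Fix each remaining slot to a sample drawn for that slot and its running
height. Take the first such sample that multiplies the current density
$\delta$ by at least $1-1/(2Z)$. Then $\delta\ge\tau/4$ throughout. Over all
$m$ values of the slot, the new density has average $\delta$ and is at most
$1$. So the fraction of suitable values is at least
$\delta/(2Z)\ge M^{-26}$. The samples for this slot are independent of the
earlier steps. Hence none of them is suitable with probability at most
$e^{-M}$.

If all slots get fixed, the density is still positive, so we have found an
element of $\cL$. It fits every $g\in\cB'$. Indeed, the intervals of its
vertices follow the running height, and the only edges on which this height
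rises have cost $1$.

\smallskip
Each set $\cL$ thus fails with probability at most $2^{-M^2}+Ze^{-M}\le1/8$.
By Markov's inequality, more than half of the sets fail with probability at
most $1/4$. The construction of $\cB'$ fails with probability at most $1/2$.
So some outcome has all the required properties.
\qed\end{proof}

We can now play the list game against a formula, in the manner of
\cite{RM99}.

\begin{lemma}\label{lem:sim}
Every monotone real formula that separates all yes-instances from all
no-instances has size greater than $M^{Q/4}$.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ separates them and has size at most $M^{Q/4}$. We
interleave {\em formula steps}, which shrink $\Phi$ by Lemma \ref{lem:halve},
with {\em query steps}, which put a query to the adversary. The number $p$ of
formula steps is always at most $\log_{3/2}M^{Q/4}\le(Q/2)\log M$. A segment
is {\em free} if its query has not been asked.

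We maintain a set $\cB$ of no-instances and a set $\cA$ of tuples, each
consisting of one filling for every free segment. Each tuple comes with a
chosen extension to a yes-instance, with which we identify it. For a free
segment $\sigma$ and given fillings of the other free segments, consider the
fillings of $\sigma$ that complete them to an element of $\cA$. If this set is
nonempty, we call it a {\em line} in direction $\sigma$. After $p$ formula
steps and $q$ query steps, the following hold.
\begin{enumerate}
\item[(i)] The current formula separates $\cA$ from $\cB$.
\item[(ii)] In every $f\in\cA$, each segment that is not free fits every
$g\in\cB$.
\item[(iii)] Every line has density at least $\tau$.
\item[(iv)] The density of $\cA$ is at least $M^q/(2\cdot4^p)$, and that of
$\cB$ is at least $2^{-1-p-3q}$.
\item[(v)] In $\cB$, at most $qM^{56}$ coordinates $h(v)$ are fixed. For each
$\mu$, the number of fixed coordinates $z(\mu,\nu)$ equals the number of
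answers that skip $\lceil\mu/W\rceil$.
\end{enumerate}
Initially $\cA$ and $\cB$ consist of all instances. Injectivity is the only
constraint, and $m$ is large. So both sets and all lines have density at least
$1/2$. While the formula has size at least $2$, we perform one of the
following steps.

\smallskip\noindent{\em Formula step.}
Suppose that in every direction the lines have average density at least
$1/(2M)$. Then there are at most $2M|\cA|/m^Z$ lines in each direction. Apply
Lemma \ref{lem:halve}. Afterwards, as long as some line has density less than
$\tau$, delete its tuples. Each line is deleted at most once. So, in terms of
the old $\cA$, at most $2MS\tau|\cA|\le|\cA|/4$ tuples are deleted. At least
a quarter of $\cA$ and half of $\cB$ remain, and (i)--(v) hold again.

\smallskip\noindent{\em Query step.}
Otherwise, the lines in some direction $\sigma$ have average density less
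than $1/(2M)$. Then the density of $\cA$ is less than $1/(2M)$ too, and (iv)
gives $M^{q+1}<4^p\le M^Q$. So $q+1<Q$, and the adversary survives the query
$\sigma$. We ask it.

Each integer skipped by the answer was skipped by at most $k-2$ earlier
answers. By (v), an unfixed coordinate $z(\mu,\nu_\mu)$ exists for each
$\mu\in(\mu_0,\mu_1]$. Also $qM^{56}\le M^{58}$ and
$1+p+3q\le1+M\log M+6M\le M^2$. So we may apply Lemma \ref{lem:answer} to the
lines in direction $\sigma$, and replace $\cB$ by $\cB'$.

Keep the tuples of $\cA$ whose filling of $\sigma$ fits all of $\cB'$, and
erase their $\sigma$-coordinate. Each resulting tuple inherits the extension
of one of its kept preimages. At least half of the lines in direction $\sigma$
contribute a tuple, so the density of $\cA$ grows by a factor of at least $M$.
Each new line contains a whole old line in the same direction, which gives
(iii). Thus (i)--(v) hold again.

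\smallskip
The process ends with a formula of size at most $1$. By (i), there is then an
edge $\{u,v\}$ of some cost that belongs to $G_f$ for all $f\in\cA$, and to
$G_g$ for no $g\in\cB$. The fillings containing $u$ or $v$ have density at
most $2Z/m<\tau$. Using (iii), we can change the free segments one at a time
and reach an $f\in\cA$ in which no free segment contains $u$ or $v$.

In $G_f$, each of $u$ and $v$ is therefore a terminal or lies in a segment
that is not free. Take any $g\in\cB$ and apply (ii). If the edge lies inside a
segment, it belongs to $G_g$. If it joins the segments $(j,i-1)$ and $(j,i)$,
it costs $W$, and the intervals of its ends contain $W(a_j(i)-1)$ and
$Wa_j(i)$. If it is incident to a terminal, both intervals contain $0$ or both
contain $U$. In each case the edge belongs to $G_g$, a contradiction.
\qed\end{proof}

\begin{theorem}\label{theo:lower}
There is a constant $\varepsilon>0$ such that for all sufficiently large $n$
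and all $3\le k\le n^\varepsilon$ there is an $l\le n$ with the following
property. Every monotone real formula computing $\PATHS_{n,k,l}$ has size
$2^{\Omega(k\log^3n)}$, and every monotone real circuit computing it has depth
$\Omega(k\log^3n)$. This holds even if the input is promised to be undirected.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/12000$, $T=\lfloor(\log n)/11000\rfloor$ and
$\kappa=\lfloor k/3\rfloor$. For large $n$ we have $\kappa\le2^T$. The game of
Theorem \ref{theo:lists} then has $2^T\le M\le2^{25T}$, so $M^{430}\le n-4$.
By Lemmas \ref{lem:proj} and \ref{lem:sim}, the problem with $3\kappa$ paths on
$n-4$ vertices needs formulas of size greater than
$M^{Q/4}=2^{\Omega(\kappa T^3)}$. To pass to $k$ paths, add $k-3\kappa\le2$
isolated edges, each joining a new source to a new sink, and increase $l$ by
their number.
\qed\end{proof}

\section{Vertex-disjoint paths of bounded length: the upper bound}

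Intervals like those of Section 4 certify every no-instance. We write $|I|$
for the length of a real interval $I$.

\begin{lemma}\label{lem:dual}
If $\PATHS_{n,k,l}(G)=0$, then there are an integer $U\in[l+1]$ and intervals
$I(v)=[\lo(v),\hi(v)]\subseteq[0,U]$ with integral ends such that:
\begin{itemize}
\item $\lo(x)=0$ for $x\in X$, and $\hi(y)=U$ for $y\in Y$;
\item $\lo(v)\le\hi(u)+1$ for every edge $(u,v)$ of $G$;
\item $kU-\sum_v|I(v)|>l$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each vertex $v$ by an edge $(v^-,v^+)$ of capacity $1$ and cost $0$.
Add the following edges of unlimited capacity: $(u^+,v^-)$ of cost $1$ for each
edge $(u,v)$ of $G$; $(s,x^-)$ and $(y^+,t)$ of cost $0$ for $x\in X$ and
$y\in Y$; and $(s,t)$ of cost $l+1$. Every integral flow of value $k$ from $s$
to $t$ costs more than $l$.

By the duality and integrality theorems for minimum-cost flows \cite{AMO93},
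there is an integral potential $\pi$ with $\pi(s)=0$ that rises along each
uncapacitated edge by at most its cost, and for which
\[
k\pi(t)-\sum_v\max\{0,\pi(v^+)-\pi(v^-)\}>l .
\]
Put $U=\pi(t)$. Then $1\le U\le l+1$. Truncating $\pi$ to $[0,U]$ preserves all
these properties. Now take $\hi(v)=\pi(v^+)$ and
$\lo(v)=\min\{\pi(v^-),\pi(v^+)\}$.
\qed\end{proof}

We use the game of Karchmer and Wigderson \cite{KW90}. Alice has a graph with
$\PATHS_{n,k,l}=1$, and selects $k$ paths witnessing this. Bob has a graph with
$\PATHS_{n,k,l}=0$, and selects intervals as in Lemma \ref{lem:dual}. They look
for an edge $(u,v)$ on Alice's paths that is {\em steep}, meaning
$\lo(v)>\hi(u)+1$. A steep edge is absent from Bob's graph. In a {\em round},
Alice sends $O(\log n)$ bits and Bob replies with $O(\log n)$ bits. Bob's
heights keep the $k$ paths in step, much as a topological order does in the
pebble game of \cite{FHW80}.

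\begin{lemma}\label{lem:protocol}
The players can find a steep edge in $O(k\log^2n)$ rounds, and in $O(\log n)$
rounds if $k=2$. Between rounds they need to remember only a common record of
$O(k\log n)$ bits.
\end{lemma}

\begin{proof}
Let $\beta(\theta)=k\theta-\sum_v|I(v)\cap[0,\theta]|$. A {\em window} consists
of integers $0\le\theta_0<\theta_1\le U$ and, on the $j$-th path of Alice for
each $j$, a subpath $P_j$ from $u_j$ to $v_j$, such that
\[
\lo(u_j)\le\theta_0,\qquad \hi(v_j)\ge\theta_1,\qquad
\sum_j|P_j|<\beta(\theta_1)-\beta(\theta_0).
\]
Here $|P_j|$ is the number of edges. The whole paths form a window with
$\theta_0=0$ and $\theta_1=U$. The record holds $\theta_0$, $\theta_1$, their
values of $\beta$, and the names and positions of all $u_j$ and $v_j$. It also
holds a round counter and the working data of the current step. It is
initialized in $O(k)$ rounds.

No window has $\theta_1=\theta_0+1$. Indeed, if exactly $\nu$ intervals contain
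$[\theta_0,\theta_1]$, then $\beta(\theta_1)-\beta(\theta_0)=k-\nu$. The paths
are disjoint, so at most $\nu$ of the $P_j$ are single vertices. Hence
$\sum_j|P_j|\ge k-\nu$.

Given a window, let $\theta=\lfloor(\theta_0+\theta_1)/2\rfloor$. Call $v$
{\em low} if $\hi(v)<\theta$, and {\em high} if $\lo(v)>\theta$. The vertex
$u_j$ is not high, and $v_j$ is not low. Binary search on $P_j$ takes
$O(\log n)$ rounds. It finds either an edge from a low vertex to a high one,
which is steep, or a vertex whose interval contains $\theta$. If such a vertex
is found on every $P_j$, split the subpaths there. Either the first parts form
a window for $\theta_0,\theta$, or the second parts form one for
$\theta,\theta_1$. So a steep edge is found within $O(\log n)$ such steps. In
particular, every window contains a steep edge.

For $k=2$ we use a different step. Assume that $|P_1|\ge|P_2|$ and
$|P_1|\ge2$. Alice names the vertex $z$ at distance $p=\lfloor|P_1|/2\rfloor$
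from $u_1$ on $P_1$. If $\lo(z)\le\theta_0$, replace $u_1$ by $z$. If
$\lo(z)\ge\theta_1$, replace $v_1$ by $z$. Otherwise Bob announces
$\theta=\lo(z)$ and $\beta(\theta)$. Put $q=\beta(\theta)-\beta(\theta_0)-p$ and
write $P_2=w_0w_1\cdots w_r$. If we split $P_1$ at $z$ and $P_2$ at $w_i$, then
\begin{itemize}
\item the first parts form a window for $\theta_0,\theta$ when $i<q$ and
$\hi(w_i)\ge\theta$;
\item the second parts form a window for $\theta,\theta_1$ when $i\ge q$ and
$\lo(w_i)\le\theta$.
\end{itemize}
If $q>r$, take $i=r$. If $q\le0$, take $i=0$. Otherwise $i=q-1$ or $i=q$ works,
unless the edge $(w_{q-1},w_q)$ is steep.

This step takes $O(1)$ rounds and halves the longer subpath, up to rounding.
After $O(\log n)$ steps the window has at most two edges, and one of them is
steep.
\qed\end{proof}

\begin{theorem}\label{theo:upper}
The function $\PATHS_{n,k,l}$ has a monotone Boolean circuit of size $n^{O(k)}$
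and depth $O(k\log^3n)$. For $k\le2$, it has one of polynomial size and depth
$O(\log^2n)$.
\end{theorem}

\begin{proof}
The case $k=1$ reduces to $k=2$ by adding an isolated edge. We may assume that
the function is not constant. We apply the construction of \cite{KW90} to Lemma
\ref{lem:protocol}, sharing the subcircuits of equal records.

Each invariant of the protocol involves the record and the input of at most
one player. So each record has a set of valid inputs of Alice and a set of
valid inputs of Bob, and the protocol continues correctly from it on every
valid pair. For every record with both sets nonempty, we build a gate that is
$1$ on the first set and $0$ on the second. We use backward induction on the
round counter.

The gate is a disjunction over the messages that Alice sends on valid inputs.
For each message, it takes the conjunction over the replies that Bob gives on
valid inputs. For each reply, it takes the gate of the next record, or the
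variable of the edge that has been found. On a valid input of Alice, the
conjunction for her own message is $1$. On a valid input of Bob, his own reply
makes each conjunction $0$.

Each round adds depth $O(\log n)$. Each of the $n^{O(k)}$ records needs
$n^{O(1)}$ gates. The gate of the initial record computes $\PATHS_{n,k,l}$.
\qed\end{proof}

\section{Minimum-cost flow of value three is not in monotone $NC^2$}

Consider directed networks on $n$ vertices with a source $s$, a sink $t$,
integral capacities, and costs in $[C]$. We encode such a network by the bits
``$e$ has capacity at least $i$'' and ``$e$ has cost at most $c$'', for all
ordered pairs $e$ of vertices, $i\in[k]$ and $c\in[C]$. On these encodings, let
$\FLOW_{n,k,C,D}$ equal $1$ iff there is a flow of value $k$ and cost at most
$D$.

\begin{theorem}\label{theo:flow}
There is a constant $\varepsilon>0$ such that the following holds for
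$1\le C\le n^{O(1)}$. The maximum over $D$ of the monotone Boolean depth of
$\FLOW_{n,k,C,D}$ is $\Theta(\log^2n)$ for $k\in\{1,2\}$, and
$\Theta(k\log^3n)$ for $3\le k\le n^\varepsilon$. The upper bounds are attained
in size $n^{O(k)}$. The lower bound for $k\ge3$ holds for monotone real circuits
too, even if all edges present have unit capacity and unit cost.
\end{theorem}

\begin{proof}
For the lower bounds, take an instance of $\PATHS_{n',k,l}$ with
$n'=\lfloor n/2\rfloor-1$. Split each vertex into an edge, join $s$ to $X$, and
join $Y$ to $t$. Give all edges unit capacity and unit cost. Disjoint paths of
total length $\lambda$ become a flow of cost $2\lambda+3k$. Conversely, an
integral flow of value $k$ contains $k$ such paths. So with $D=2l+3k$, the
function $\PATHS_{n',k,l}$ arises from $\FLOW_{n,k,C,D}$ by setting some
variables to constants.

For $k\ge3$, apply Theorem \ref{theo:lower} and decrease $\varepsilon$ slightly.
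For $k\le2$ and $l=n'$, the function includes $s$--$t$ connectivity on $n'-2$
vertices, which needs monotone depth $\Omega(\log^2n)$ \cite{KW90}.

For the upper bounds, we use a monotone form of the reduction in
\cite[Section 6]{LP12}. For each pair $e$ and each $i\in[k]$, create an entry
vertex and an exit vertex. For each $c\in[C]$, connect them by a separate path
of length $2c-1$. This path is present iff $e$ has capacity at least $i$ and
cost at most $c$. Join every exit of $e$ to every entry of $e'$ whenever $e'$
starts where $e$ ends. Join $k$ new sources to the entries of the pairs leaving
$s$, and join the exits of the pairs entering $t$ to $k$ new sinks.

A unit of flow along a path of cost $\gamma$ becomes a path of length
$2\gamma+1$. Conversely, $k$ disjoint paths in the new graph give $k$ walks from
$s$ to $t$ that together respect the capacities. Thus a flow of value $k$ and
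cost at most $D$ exists iff there are $k$ disjoint paths of total length at most
$2D+k$. The new graph has $n^{O(1)}$ vertices, and Theorem \ref{theo:upper}
applies.
\qed\end{proof}

The lower bound also covers dynamic programs that compute with the costs as
numbers.

\begin{corollary}
For all sufficiently large $n$ and $3\le k\le n^\varepsilon$, there is a
unit-capacity network on $n$ vertices with the following property. Every
monotone real circuit that takes edge costs in $[2n]$ and outputs the minimum
cost of a flow of value $k$ has depth $\Omega(k\log^3n)$. In particular, this
holds for circuits with gates $\min$, $\max$ and $+$.
\end{corollary}

\begin{proof}
Apply the first reduction above to the complete directed graph. Represent an
absent edge by the cost $D+1\le2n$. The minimum cost is then at most $D$ iff
$\PATHS_{n',k,l}=1$. Negate all inputs and constants, and replace each gate
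$\psi(a,b)$ by $-\psi(-a,-b)$, which is again nondecreasing. The negated costs
are nondecreasing in the edge variables, and the new circuit computes the
negated minimum cost. Compare its output with $-D$, and apply Theorem
\ref{theo:lower}.
\qed\end{proof}

\begin{corollary}
For polynomially bounded positive integral costs and the worst budget, the
decision version of minimum-cost flow has monotone depth $\Theta(\log^3n)$ for
value $3$, and $\Theta(\log^4n)$ for value $\Theta(\log n)$.
\end{corollary}

\section{Final remarks}

Our lower bounds concern monotone computation only. They show that for
$3\le k\le n^\varepsilon$ the running time of \cite{LP12} cannot be reached by
order-preserving operations, however many are performed in parallel. They do
not restrict general PRAMs. A superlogarithmic depth bound for unrestricted
circuits would separate $P$ from $NC^1$.

The constant $\varepsilon$ in our proof is tiny, and we have not tried to
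optimize it. We leave open the monotone depth for $k$ close to $n$.

\end{document}
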